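# PRESCRIBING THE CONNECTIONS OF NEWTON TRAJECTORIES IN THREE OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

We determine which stationary points can be joined by Newton trajectories, the curves of reduced gradient following. We consider a smooth function on a ball in $\mathbb R^n$, $n\ge3$, with nondegenerate stationary points, whose gradient direction maps the boundary onto the unit sphere by a diffeomorphism of degree one. For almost every search direction, the trajectories pair the stationary points of even index with those of odd index, the boundary being counted as odd. We show that any such pairing can be enforced, for all directions at once, by an arbitrarily $C^0$-small change of coordinates. More generally, a set of pairings can be made the set of all pairings that occur, stably under perturbation, if and only if it is nonempty and connected by exchanges of two partners. It follows that there are coercive polynomials with several minima for which no Newton trajectory, in any direction, passes through both a minimum and a saddle point of index one. An explicit cubic has a trajectory which leads from a minimum directly to a maximum without bifurcating.

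*Keywords:* Stationary points; Newton trajectory; Reduced gradient following; Morse index; Convex integration

*Mathematics Subject Classifications 2020:* Primary 90C26, 58K05; Secondary 65H20, 57R45

## 1. INTRODUCTION

A Newton trajectory of a function $f$ is a curve on which the gradient keeps a fixed direction. Such curves are the orbits of Branin's equation [2,11] and of Smale's global Newton method [19]. Theoretical chemistry traces them under the name "reduced gradient following" (RGF) [17], in order to climb from a minimum to a saddle point of index one. They also serve to sample the stationary points of energy landscapes [12]. Quapp [16], who builds a valley following method on them, describes their global behavior by two statements. The first, his Proposition 2.2, says that the index changes by exactly one from a stationary point to the next if no extraneous singularity lies in between. The second is empirical: usually some trajectory visits all stationary points, and these can be collected by trying out search directions. We ask how much of this can be guaranteed.

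It is classical that the indices at the two ends of a regular branch have opposite parity, and that trajectories may miss solutions [3,5,20]. Hirsch and Quapp [9] group the trajectories with common ends into "reaction channels", which are separated by singular trajectories. We know of no earlier description of the systems of connections that can occur when the direction ranges over the whole sphere. The nearest result in spirit is the characterization of the Newtonian graphs of complex polynomials in one variable by Shub, Tischler and Williams [18]. For gradient fields one might expect restrictions beyond parity, because Morse theory cancels a minimum only against a saddle of index one.

For $n\ge3$, nondegenerate stationary points and the boundary condition of Section 2, we show that the indices impose no further restriction. Assign to each direction any pairing of the even with the odd stationary points, the boundary being counted as odd. After a $C^0$-small change of coordinates, the Newton trajectories realize this assignment, except near the directions where it jumps (Theorem 4.3). The change is the identity near the stationary points, and it preserves the topology of all level sets. From this we obtain a complete list of the sets of pairings that occur stably (Theorem 4.4). In particular, the first statement above is false without an additional hypothesis. Moreover, a search from all minima, in all directions and along all bifurcating branches, can miss every saddle of index one.

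The analytic tool is a corrugation of the kind used in Gromov's convex integration [8]. The resulting Theorem 3.2 is related to holonomic approximation [6] and to Alberti's theorem on prescribing a gradient outside a set of small measure [1]. Here the exceptional set must instead have small *components*, and no stationary point may be created in it.

Section 2 defines the pairings and derives the necessary conditions. Section 3 shows how to prescribe a gradient outside small islands. Section 4 contains the two main theorems. Examples follow in Section 5, and Section 6 concludes.

## 2. NEWTON TRAJECTORIES AND THEIR PAIRINGS

Throughout, $n\ge3$, $D\subset\mathbb R^n$ is a closed ball, and $S$ is the unit sphere. Functions $f:\mathbb R^n\to\mathbb R$ are of class $C^\infty$, and two functions are *near* each other if their difference is small in $C^2(D)$. We write $g$ for the gradient of $f$, $H$ for the Hessian, $A$ for the adjugate of $H$, and $w=g/\|g\|$ for the *direction field*. For $r\in S$ let $P_r=I-rr^T$. RGF follows the solution set of

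$$P_r\,g(x)=0. \tag{1}$$

The derivative of $w$ is $P_wH/\|g\|$. Its rank is less than $n-1$ exactly if

$$H\xi=0\quad\text{for some }\xi\ne0\text{ with }\xi\perp g. \tag{2}$$

This is equivalent to $Ag=0$. Thus the singular points of $w$ are the *extraneous singularities* of Branin's equation $x'=\pm Ag$.

*Definition* The function $f$ is *admissible* if its stationary points in $D$ are nondegenerate and interior, and if $w:\partial D\to S$ is a diffeomorphism of degree one.

The boundary condition holds, for example, if $D$ is centered at $0$ and $f$ is a positive definite quadratic form near $\partial D$.

*Definition* The *ends* of an admissible function are its stationary points in $D$ and a symbol $\infty$ which stands for $\partial D$. The set $\mathcal E$ consists of the stationary points of even index, and $\mathcal O$ consists of all other ends. A *branch* w.r.t. $r$ is a connected component of $\{x\in D: g(x)\neq0,\ w(x)=r\}$. Two distinct ends are *joined w.r.t.* $r$ if the closure of one branch meets both. The direction $r$ is *regular* if none of its branches contains an extraneous singularity.

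By Sard's theorem almost every direction is regular. For the other directions, a branch includes everything that can be reached through bifurcations.

Fix a small $\rho>0$. Every stationary point $c$ has a neighborhood $B_c$ which $g$ maps diffeomorphically onto the closed ball of radius $\rho$ about $0$. Put

$$M=D\setminus\bigcup_c \operatorname{int}B_c,\qquad \Sigma_c=\partial B_c,\qquad \Sigma_\infty=\partial D .$$

Then $w$ is a diffeomorphism on every boundary sphere of $M$. In $B_c$, the set $w=r$ is a single arc from $c$ to $\Sigma_c$.

We say that a continuous map $u:M\to S$ *joins* $c$ and $c'$ w.r.t. $r$ if a component of $u^{-1}(r)$ meets both $\Sigma_c$ and $\Sigma_{c'}$. For $u=w$ this agrees with the definition above. A function near $f$ is again admissible, and its gradient embeds each $B_c$ onto a domain which is strictly star-shaped about $0$. Hence we may identify its ends with those of $f$ and decide on the same $M$ whether they are joined.

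*Note* The solution set of (1) in $D$ arises by gluing the branches w.r.t. $r$ and $-r$ at the finitely many stationary points. In a compact set, finitely many components can be separated by subsets which are both open and closed. Therefore the component of (1) through a stationary point reaches exactly those ends which can be reached by a chain of such branches.

The first proposition is classical; see [11,19] and [13, §5].

PROPOSITION 2.1 *Let $f$ be admissible and $r$ regular. Then every end is joined to exactly one other end, and this defines a bijection $\pi_r:\mathcal E\to\mathcal O$.*

*Proof* The fibre of $w|_M$ over $r$ is a compact one-dimensional manifold with one boundary point on each $\Sigma_c$. Orient $\Sigma_c$ as a part of $\partial M$. Then

$$\deg (w|_{\Sigma_c})=-1\ \text{ for }c\in\mathcal E,\qquad \deg (w|_{\Sigma_c})=+1\ \text{ for }c\in\mathcal O. \tag{3}$$

The two boundary points of an arc of a regular fibre have opposite local degrees. ■

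To obtain an index difference of one, one needs more information, for instance the absence of turning points. Compare the discussion of monotone trajectories in [10].

PROPOSITION 2.2 *Let a branch w.r.t. $r$ without extraneous singularities join the stationary points $a$ and $b$. If the tangent is orthogonal to $r$ at exactly $k$ points of the closed arc, then $|\operatorname{ind}a-\operatorname{ind}b|\le k+1$.*

*Proof* Let $H'$ be the restriction of the quadratic form $H$ to $r^\perp$. Along the arc, $\ker P_rH$ is the tangent line, and $\ker H'=r^\perp\cap\ker P_rH$. So $H'$ is singular only at the $k$ points, where its kernel has dimension one. The index of $H'$ therefore changes by at most $k$ from $a$ to $b$. By interlacing, $\operatorname{ind}H-\operatorname{ind}H'$ is $0$ or $1$ at both ends. ■

*Definition* A *pairing* is a bijection $\mathcal E\to\mathcal O$. We put $\Pi(f)=\{\pi_r: r\text{ regular}\}$. A *switch* exchanges the partners of two points of $\mathcal E$. A set of pairings is *switch-connected* if one can pass from any member to any other by switches without leaving the set.

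PROPOSITION 2.3 *Arbitrarily near every admissible function there is a function $f$ for which $\Pi(f)$ is switch-connected.*

*Proof* Let $T$ be the third derivative. We count codimensions in the space of jets $(g,H,T)$ with $g\ne0$.

The lines in $g^\perp$ depend on $n-2$ parameters, and $H\xi=0$ imposes $n$ conditions. So the singular jets (2) have codimension at least 2. The jets for which $H$ annihilates a plane in $g^\perp$ have codimension at least $(2n-1)-2(n-3)=5$. For every other singular jet, $\xi$ is unique up to a factor, and $N=\ker P_wH$ is a plane. Call such a jet a *fold* if $T(\xi,\cdot,\cdot)$ is nondegenerate on $N$. Every quadratic form on $N$ arises from some $T$, so the singular jets which are not folds have codimension at least 3. Finally, the pairs of singular jets with the same $w$ have codimension at least $2+2+(n-1)$.

All these sets are semialgebraic, hence finite unions of manifolds. The multijet transversality theorem [7, Ch. II, §4] gives a dense set of functions which are transversal to them. Take an admissible $f$ from this set. The directions whose fibre contains a singular point other than a fold, or contains two singular points, are covered by smooth images of finitely many manifolds of dimension at most $n-3$. Consequently, any two regular directions can be connected by a smooth path $r(t)$, $0\le t\le1$, which avoids these directions and is transversal to $w$.

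Consider the function $t$ on the compact surface $\{(x,t)\in M\times[0,1]: w(x)=r(t)\}$. It has nonzero derivative along the boundary curves in $\partial M\times[0,1]$. Its critical points are the points $(x,t)$ where $x$ is singular. There the tangent plane is $N\times\{0\}$, and transversality gives $\xi^Tr'(t)\neq0$. Differentiating $\xi^Tw(x)=\xi^Tr(t)$ twice shows that the Hessian of $t$ is

$$\frac{T(\xi,\cdot,\cdot)|_N}{\|g\|\;\xi^Tr'(t)} .$$

Thus $t$ is a Morse function with at most one critical point on each level. At a critical level a circle appears or disappears, or the fibre undergoes one band surgery. At most two arcs take part in this. So $\pi_{r(t)}$ stays the same or changes by a switch. ■

## 3. PRESCRIBING THE GRADIENT OUTSIDE SMALL ISLANDS

*Definition* A *$\delta$-set* is a finite, possibly empty, union of pairwise disjoint compact sets of diameter less than $\delta$, called its *islands*. A *$\delta$-change* in an open set $\Omega$ is a diffeomorphism of $\mathbb R^n$ which is the identity outside a compact subset of $\Omega$ and moves every point by less than $\delta$.

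We use the following *merging rule*. If $K$ is a $\delta$-set and $\eta$ is small enough, then the closed $\eta$-neighborhood of $K$ is a $\delta$-set, and so is the union of $K$ with any $\eta$-set. Indeed, take $2\eta$ smaller than the distances between the islands of $K$, and smaller than $\delta$ minus their largest diameter. Each island of the $\eta$-set then meets at most one island of $K$ and can be added to it.

In the next two statements, $\Omega$ is open and $f$ has no stationary point in $\Omega$.

PROPOSITION 3.1 *Let $\nu\in S$ and $h\in C_c^\infty(\Omega)$, and let $P_\nu g\neq0$ on $\operatorname{supp}h$. For every $\eta>0$ there are an $\eta$-change $\varphi$ in $\Omega$ and an $\eta$-set $K\subset\Omega$ with*

$$\|\nabla(f\circ\varphi)-g-h\nu\|<\eta\quad\text{on }\Omega\setminus K .$$

*Proof* Write $h=h_1+\dots+h_J$, where each $h_j$ is smooth and has a support of diameter less than $\eta$ inside $\operatorname{supp}h$. Choose pairwise disjoint closed intervals $I_j\subset(0,1)$ of positive length, and smooth functions $\psi_j$ of period one with $\psi_j'=1$ outside $I_j+\mathbb Z$. For large $\lambda$ put

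$$e(x)=\frac1\lambda\sum_j h_j(x)\,\psi_j(\lambda\nu^Tx).$$

Then, uniformly in $x$,

$$e=O(1/\lambda),\qquad \nabla e=\Big(\sum_j h_j\,\psi_j'(\lambda\nu^Tx)\Big)\nu+O(1/\lambda). \tag{4}$$

The sets $\operatorname{supp}h_j\cap\{\lambda\nu^Tx\in I_j+l\}$, where $1\le j\le J$ and $l\in\mathbb Z$, are pairwise disjoint, and only finitely many are nonempty. Their union $K$ is an $\eta$-set. Outside $K$, the sum in (4) equals $h$.

It remains to write $f+e$ as $f\circ\varphi$, which we do by Moser's path method [15]. Let $\zeta=P_\nu g$. On $\operatorname{supp}h$ we have $\zeta^Tg=\|\zeta\|^2\ge\gamma>0$, whereas $\zeta^T\nabla e=O(1/\lambda)$ by (4). For large $\lambda$ and $0\le t\le1$, the field

$$Y_t=-\frac{e\,\zeta}{\zeta^T\nabla(f+te)},$$

extended by zero outside $\operatorname{supp}h$, is therefore smooth and of size $O(1/\lambda)$. Its flow $\chi_t$ satisfies $\frac{d}{dt}\big[(f+te)\circ\chi_t\big]=0$. Hence $f+e=f\circ\varphi$ with $\varphi=\chi_1^{-1}$, and $\varphi$ moves points by $O(1/\lambda)$. ■

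THEOREM 3.2 *Let $v_t$, $0\le t\le1$, be a continuous homotopy of nowhere vanishing vector fields on $\Omega$. Suppose that $v_0=g$ and that all $v_t$ equal $g$ outside one compact set $Z\subset\Omega$. For every $\delta>0$ there are a $\delta$-change $\varphi$ in $\Omega$ and a $\delta$-set $K\subset\Omega$ with*

$$\|\nabla(f\circ\varphi)-v_1\|<\delta\quad\text{on }\Omega\setminus K. \tag{5}$$

*Proof* Call a field *attainable* if the conclusion holds, for every $\delta$, with this field in place of $v_1$. The field $g$ is attainable, and so is every uniform limit of attainable fields.

**Part (i).** Let $v$ be continuous and attainable, let $h\in C_c^\infty(\Omega)$, and let $P_\nu v\ne0$ on $\operatorname{supp}h$. We show that $v+h\nu$ is attainable.

Take $\delta_1<\delta/2$ below the minimum of $\|P_\nu v\|$ on $\operatorname{supp}h$. Choose $\varphi_1$ and $K_1$ for $v$ and $\delta_1$, and put $f_1=f\circ\varphi_1$. By the merging rule, a closed neighborhood $K_1'\subset\Omega$ of $K_1$ is still a $\delta_1$-set. Let $\theta$ be a smooth function which is $0$ near $K_1$ and $1$ outside $K_1'$. Then $P_\nu\nabla f_1\ne0$ on $\operatorname{supp}(\theta h)$.

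Apply Proposition 3.1 to $f_1$ and $\theta h$, with $\eta<\delta/2$ small enough for the merging rule to apply to $K_1'$. This gives $\varphi_2$ and $K_2$. Now $\varphi=\varphi_1\circ\varphi_2$ is a $\delta$-change, and $K=K_1'\cup K_2$ is a $\delta$-set. Outside $K$, the gradient of $f\circ\varphi$ differs from $v+h\nu$ by less than $\delta_1+\eta<\delta$.

**Part (ii).** We split the homotopy into such steps. After mollifying $v_t-g$ and enlarging $Z$ slightly, we may assume that each $v_t$ is smooth.

The values $v_t(x)$ with $x\in Z$ form a compact set $\Lambda\subset\mathbb R^n\setminus\{0\}$. For every nonzero vector there is an orthonormal basis with no member parallel to it. Hence $\Lambda$ is covered by finitely many open sets $U_i$, each with an orthonormal basis $\nu_{i1},\dots,\nu_{in}$ such that no $P_{\nu_{ij}}$ vanishes at a point of $U_i$. Choose nonnegative $\beta_i\in C_c^\infty(U_i)$ whose sum is one on $\Lambda$. Let $\mu>0$ be smaller than every distance from $\operatorname{supp}\beta_i$ to the complement of $U_i$.

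Suppose that $d=v_{t'}-v_t$ satisfies $\|d\|<\mu$ everywhere. Write

$$d=\sum_{i,j}h_{ij}\nu_{ij},\qquad h_{ij}=\beta_i(v_t)\,\nu_{ij}^Td ,$$

and add these terms to $v_t$ one at a time. Every partial sum has norm at most $\|d\|$. On $\operatorname{supp}h_{ij}$, the current field therefore has its values in $U_i$, and Part (i) applies. So $v_{t'}$ is attainable if $v_t$ is. By uniform continuity, finitely many such steps lead from $v_0$ to $v_1$. ■

Inside the islands we have no useful control of the gradient direction. The next proposition shows that none is needed. We return to the manifold $M$ of Section 2.

PROPOSITION 3.3 *Let $u,u_k:M\to S$ be continuous, and let $K_k\subset\operatorname{int}M$ be $\delta_k$-sets. Suppose that*

$$\delta_k\to0,\qquad \sup_{M\setminus K_k}\|u_k-u\|\to0,\qquad r_k\to r.$$

*If $u_k$ joins $c$ and $c'$ w.r.t. $r_k$ for every $k$, then $u$ joins $c$ and $c'$ w.r.t. $r$.*

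*Proof* Let $L_k$ be a component of $u_k^{-1}(r_k)$ which meets $\Sigma_c$ and $\Sigma_{c'}$. A subsequence converges in the Hausdorff metric to a compact connected set $L$, which also meets both spheres.

If $L_k$ meets an island, it is not contained in that island. Being connected, it has points outside the island and arbitrarily close to it, and such points lie in no other island. Thus every point of $L_k$ is within $2\delta_k$ of $L_k\setminus K_k$. Every $x\in L$ is therefore a limit of points $x_k\in L_k\setminus K_k$, and $u(x)=\lim u_k(x_k)=r$. ■

## 4. PRESCRIBING THE PAIRINGS

Let $f$ be admissible, and let $\tau$ be an arbitrary map which assigns a pairing $\tau_r$ to each $r\in S$.

*Definition* The *$(r,\varepsilon)$-equivalence* is the smallest equivalence relation on the ends which relates $a$ to $\tau_{r'}(a)$ whenever $a\in\mathcal E$ and $\|r'-r\|<\varepsilon$.

If $\tau$ is constant within distance $\varepsilon$ of $r$, the classes are just the pairs of $\tau_r$.

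### The Model Field

We first construct a direction field with the desired connections, without asking that it come from a gradient.

PROPOSITION 4.1 *For every $\varepsilon>0$ there is a continuous map $u:M\to S$, equal to $w$ on $\partial M$, such that for every $r$ any two ends joined by $u$ w.r.t. $r$ are $(r,\varepsilon)$-equivalent.*

*Proof* We obtain $u$ as a composition $M\to X\to S$, where the second map has finite fibres.

**Part (i): the complex $X$.** Let $Q$ be a simplicial convex polytope with vertices on $S$, with $0$ in its interior, and with facets of diameter less than $\varepsilon/8$. The convex hull of a sufficiently dense finite subset of $S$ in general position will do. For each facet $\sigma$ choose a vertex $r_\sigma$ of $\sigma$, and put $\pi_\sigma=\tau_{r_\sigma}$. For a vertex $q$, let $[c]_q$ be the class of the end $c$ in the equivalence relation generated by all $\pi_\sigma$ with $q\in\sigma$.

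Let $X$ be the $(n-1)$-skeleton of the full simplex whose vertices are the distinct pairs $(q,[c]_q)$. It is $(n-2)$-connected. Every end $c$ defines a simplicial embedding

$$s_c:\partial Q\to X,\qquad q\mapsto(q,[c]_q).$$

On a facet $\sigma$ we have $s_a=s_{\pi_\sigma(a)}$ for every $a\in\mathcal E$. Since each $\pi_\sigma$ is a bijection, summation over the oriented facets gives

$$\sum_{a\in\mathcal E}(s_a)_*[\partial Q]=\sum_{b\in\mathcal O}(s_b)_*[\partial Q]\quad\text{in }H_{n-1}(X;\mathbb Z). \tag{6}$$

**Part (ii): the map $X\to S$.** Send each vertex $(q,[c]_q)$ to a point of $\mathbb R^n$ within $\varepsilon/8$ of $q$, in such a way that any $n$ of the chosen points are linearly independent. Let $\ell:X\to\mathbb R^n$ be the extension which is affine on simplices, and put $p=\ell/\|\ell\|$. By linear independence, $p$ is well defined and injective on each simplex. So its fibres are finite.

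A sufficiently small displacement of the vertices of a simplicial polytope preserves its face structure. We choose the points so close to the vertices of $Q$ that each $\ell\circ s_c$ parametrizes the boundary of such a displaced polytope, with $0$ inside. Then each $p\circ s_c:\partial Q\to S$ is a homeomorphism of degree one.

**Part (iii): the map $M\to X$.** Define

$$\Psi=s_c\circ(p\circ s_c)^{-1}\circ w\quad\text{on }\Sigma_c .$$

Then $p\circ\Psi=w$ on $\partial M$, and (3) and (6) give $\Psi_*[\partial M]=0$.

Since $X$ is $(n-2)$-connected and $n\geq 3$, the only obstruction to extending $\Psi$ over $M$ lies in

$$H^n(M,\partial M;\pi_{n-1}(X))\cong\pi_{n-1}(X)\cong H_{n-1}(X;\mathbb Z),$$

see [4, Ch. 7]. The first isomorphism is evaluation on the fundamental class, and the second is that of Hurewicz. Under them the obstruction becomes $\Psi_*[\partial M]$, because the contributions of interior faces cancel. Hence $\Psi$ extends over $M$, and we put $u=p\circ\Psi$.

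**Part (iv): the connections.** Suppose that a component of $u^{-1}(r)$ meets $\Sigma_c$ and $\Sigma_{c'}$. Its image under $\Psi$ is a connected subset of the finite set $p^{-1}(r)$, hence one point $z$. This point lies in the images of both $s_c$ and $s_{c'}$. A vertex of the smallest simplex containing $z$ therefore has the form $(q,[c]_q)=(q,[c']_q)$.

By our choices, $\|\ell(z)-q\|<\varepsilon/4$, and so $\|r-q\|<\varepsilon/2$. Thus $\|r-r_\sigma\|<\varepsilon$ for every facet $\sigma$ at $q$. The equality $[c]_q=[c']_q$ now shows that $c$ and $c'$ are $(r,\varepsilon)$-equivalent. ■

PROPOSITION 4.2 *Let $u:M\to S$ be continuous and equal to $w$ on $\partial M$, and let $B\subset\operatorname{int}M$ be a closed ball. Then $w$ is homotopic, relative to $\partial M$, to a map which equals $u$ outside $B$.*

*Proof* Put $M'=M\setminus\operatorname{int}B$. The obstructions to a homotopy from $w|_{M'}$ to $u|_{M'}$ relative to $\partial M$ lie in $H^j(M',\partial M;\pi_j(S))$ for $j=n-1,n$; see [4, Ch. 7]. By Lefschetz duality and excision, these groups are isomorphic to $H_{n-j}(M,B;\pi_j(S))$. They vanish, because $M$ is connected and, as $n\ge3$, simply connected. The homotopy on $M'$ extends to a homotopy of $w$ on $M$ by the homotopy extension property. ■

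### The Realization Theorem

THEOREM 4.3 *Let $n\ge3$, let $f$ be admissible, let $\tau$ be any assignment of pairings to directions, and let $\varepsilon>0$. There is an $\varepsilon$-change $\varphi$ in $\operatorname{int}M$ such that the following holds for every function $F$ sufficiently near $f\circ\varphi$ and every $r\in S$, regular or not.*

(a) *Ends of $F$ which are joined w.r.t. $r$ are $(r,\varepsilon)$-equivalent.*

(b) *If $\tau$ is constant within distance $\varepsilon$ of $r$, then the pairs joined w.r.t. $r$ are exactly those of $\tau_r$.*

*Proof* Take $u$ from Proposition 4.1 with $\varepsilon/2$ in place of $\varepsilon$. We claim that for every $\delta\in(0,\varepsilon)$ there is a $\delta$-change $\varphi_\delta$ in $\operatorname{int}M$ such that the direction field of $f\circ\varphi_\delta$ is within $\delta$ of $u$ outside a $\delta$-set in $\operatorname{int}M$.

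Choose a ball $B\subset\operatorname{int}M$ of diameter less than $\delta$, and let $u_t$ be the homotopy of Proposition 4.2. Let $\theta:M\to[0,1]$ be continuous, zero near $\partial M$, and one outside a thin neighborhood of $\partial M$. Since $u_t$ is fixed on $\partial M$, a sufficiently thin neighborhood gives $\|u_{\theta(x)}(x)-u_1(x)\|<\delta/2$ on $M$. Apply Theorem 3.2 in $\Omega=\operatorname{int}M$ to

$$v_t(x)=\|g(x)\|\,u_{t\theta(x)}(x),$$

with a tolerance $\eta<\delta$. Since $\|g\|$ is bounded below on $M$, for small $\eta$ the new direction field is within $\delta$ of $u_1$ outside an $\eta$-set $K$. For small $\eta$ the union $B\cup K$ is also a $\delta$-set, by the merging rule. This proves the claim.

Suppose that (a) fails for every $\varphi_\delta$. Then there are $\delta_k\to0$, functions $F_k$ and directions $r_k$ with two properties. The direction field of $F_k$ is within $2\delta_k$ of $u$ outside a $\delta_k$-set, and it joins two ends w.r.t. $r_k$ which are not $(r_k,\varepsilon)$-equivalent. Passing to a subsequence, we may assume that these ends are fixed and that $r_k\to r$. By Proposition 3.3, $u$ joins them w.r.t. $r$. They are therefore $(r,\varepsilon/2)$-equivalent, and hence $(r_k,\varepsilon)$-equivalent for large $k$. This contradiction proves (a).

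For (b), choose regular directions of $F$ which tend to $r$ and all have the same pairing $\pi$. Proposition 3.3, with empty sets $K_k$, shows that every pair of $\pi$ is joined w.r.t. $r$. By (a), only pairs of $\tau_r$ can be joined. Thus $\pi=\tau_r$. ■

*Note* Smallness in $C^0$ cannot be replaced by smallness in $C^1$. If changes in $\operatorname{int}M$ tend to the identity in $C^1$, the direction fields converge uniformly on $M$. By Proposition 3.3, for a fixed regular direction $r$ of $f$ they eventually join only the original pairs of $\pi_r$.

### The Classification Theorem

THEOREM 4.4 *Let $n\ge3$, let $f$ be admissible, and let $\Pi$ be a set of pairings of its ends. The following statements are equivalent.*

(a) *$\Pi$ is nonempty and switch-connected.*

(b) *For every $\varepsilon>0$ there is an $\varepsilon$-change $\varphi$ in $\operatorname{int}M$ such that $\Pi(F)=\Pi$ for all $F$ near $f\circ\varphi$.*

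(c) *There is an admissible function, with the same even and odd ends as $f$, such that $\Pi(F)=\Pi$ for all $F$ near it.*

*Proof* Clearly (b) implies (c). Proposition 2.3 and Sard's theorem show that (c) implies (a).

Assume (a). Choose a sequence $\pi^1,\dots,\pi^k$ in $\Pi$, with repetitions allowed, which contains every member and in which neighbors differ by a switch. Divide $[-1,1]$ into $k$ intervals of equal length. Put $\tau_r=\pi^j$ if the first coordinate of $r$ lies in the $j$th interval. We may assume $\varepsilon<1/k$, and we apply Theorem 4.3.

Within distance $\varepsilon$ of any direction, $\tau$ takes either one value or two consecutive values $\pi^j,\pi^{j+1}$. In the second case, one equivalence class consists of two even and two odd ends, and the other classes are pairs. The only pairings which respect these classes are $\pi^j$ and $\pi^{j+1}$. Hence $\Pi(F)\subset\Pi$.

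Conversely, Theorem 4.3(b) applies to all $r$ whose first coordinate is close to the midpoint of the $j$th interval. This open set contains regular directions of $F$, so $\pi^j\in\Pi(F)$. ■

## 5. EXAMPLES

### A Cubic Which Joins a Minimum to a Maximum

The failure of the index rule in [16, Proposition 2.2] can be checked by hand. Let

$$f(x,y,z)=64x+\tfrac13(y^3+z^3)+\big((x+2)^2-50\big)y+\big((x-2)^2-50\big)z \tag{7}$$

and $r=(1,0,0)^T$. Equation (1) reads

$$(x+2)^2+y^2=50,\qquad (x-2)^2+z^2=50 .$$

The gradients of these two equations are dependent on the solution set only if $y=z=0$, which is impossible there. So the solution set is a smooth closed curve without extraneous singularities. It consists of four arcs over $|x|\le x_0=\sqrt{50}-2$, one for each choice of the signs of $y$ and $z$.

The point $a=(-3,7,5)$ is stationary, with

$$H(a)=2\begin{pmatrix}12&-1&-5\\-1&7&0\\-5&0&5\end{pmatrix}.$$

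The leading minors of $H(a)/2$ are $12$, $83$ and $240$, so $a$ is a minimum. Since $f(-x,-z,-y)=-f(x,y,z)$, the point $b=(3,-5,-7)$ is a maximum.

Put $\kappa(s)=s\sqrt{50-s^2}$. This function is odd, $|\kappa|\le25$, and $\kappa(s)>-7$ for $s>-1$. We follow the curve from $a$ and evaluate $f_x/2=32+(x+2)y+(x-2)z$.

(i) On the arc $y,z\ge0$, $x$ rises from $-3$ to $x_0$. Here $f_x/2=32+\kappa(x+2)+\kappa(x-2)$, which is positive for $x>-3$.

(ii) On the arc $y\le0\le z$, $x$ falls from $x_0$ to $-x_0$. Here $f_x/2=32-\kappa(2+x)-\kappa(2-x)$. This is at least $32-4\sqrt{50}>0$ for $|x|\le2$, and at least $7$ otherwise.

(iii) On the arc $y,z\le0$, $x$ rises from $-x_0$ to $3$. By symmetry with (i), $f_x>0$ until $b$ is reached.

Thus one orbit of Branin's equation leads from index $0$ to index $3$. Its tangent is orthogonal to $r$ at two points, so it attains the bound of Proposition 2.2.

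The other stationary points of (7) are nondegenerate too. Indeed, $f_x/2\ge7$ on the fourth arc. The expression in (i) is strictly convex for $x<-2$, positive at $-x_0$ and has positive slope at $-3$. It therefore has exactly one more zero, which is simple, and symmetry accounts for the arc in (iii).

Degree three and dimension three are both the least possible. A quadratic has at most one nondegenerate stationary point, and in the plane an odd index difference equals one.

### Saddle Points Which No Direction Reaches

PROPOSITION 5.1 *For all $n\ge3$ and $l\ge2$ there is a coercive polynomial on $\mathbb R^n$, with only nondegenerate stationary points, which has exactly $l$ minima and $l-1$ saddle points of index one, and has the following property. For every minimum and every $r\in S$, the connected component of (1) through that minimum is compact and contains exactly one other stationary point. This point has index three.*

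*Proof* Start from $\|x\|^2/2$. Near any regular point one can insert two nondegenerate stationary points of consecutive indices [14, Lemma 8.2]. Insert $l-1$ pairs of indices $(0,1)$ and $l$ pairs of indices $(2,3)$. The resulting function $f$ is admissible on a large ball $D$ of radius $R$ about $0$.

Pair the $l$ minima with the points of index three. Pair the $l$ points of index two with the points of index one and with $\infty$. Apply Theorem 4.3 to this constant assignment.

Approximate $f\circ\varphi$ in $C^2$ on the ball of radius $2R$ by a polynomial $F_0$, and put

$$F=F_0+\big(2\|x\|/(3R)\big)^{2k}.$$

For large $k$, the added term is small in $C^2(D)$, and $F$ is coercive. The radial derivative of $F$ is positive for $R\le\|x\|\le2R$, because that of $F_0$ is. For $\|x\|\ge2R$ it is positive because the added term dominates. So all stationary points lie in $D$.

By Theorem 4.3(b), each minimum and its partner are joined to each other, and to no other end, w.r.t. both $r$ and $-r$. In particular, these branches do not reach $\partial D$. The Note in Section 2 completes the proof. ■

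### Curves Through All Stationary Points

Let $f$ be any admissible function, with $\mathcal E=\{a_1,\dots,a_m\}$ and $\mathcal O=\{b_1,\dots,b_m\}$, where $b_m=b_0=\infty$. A constant assignment in Theorem 4.3 gives coordinates in which, for every $r$, no component of (1) in $D$ contains more than two stationary points.

Now let $\tau_r(a_i)=b_i$ on one hemisphere and $\tau_r(a_i)=b_{i-1}$ on the other. In the resulting coordinates, for almost every direction at distance more than $\varepsilon$ from the equator, a single RGF curve runs through

$$\infty,\ a_1,\ b_1,\ a_2,\ \dots,\ b_{m-1},\ a_m,\ \infty .$$

It visits all stationary points in $D$. Both extremes thus occur for the same function, in coordinates arbitrarily $C^0$-close to the given ones.

## 6. CONCLUSION

For admissible functions of at least three variables, stable systems of Newton connections obey exactly two rules. Paired ends have opposite parity, and the pairings which occur are connected by switches. Every system which obeys these rules is realized after a $C^0$-small change of coordinates. In this class, therefore, no hypothesis on the stationary points, their Hessians or the topology of the level sets can strengthen the parity rule to the index rule of [16]. Information along the trajectory, as in Proposition 2.2, is required.

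The results concern trajectories with a fixed search direction. They do not apply to the tangent search of [16], which changes the direction at every step. Our changes of coordinates produce large second derivatives, and they need not preserve a gap between the lowest eigenvalues of the Hessian. We have no bound for the degree in Proposition 5.1. It remains open which sets of pairings occur under an eigenvalue gap, for polynomials of a given degree, or in the plane.
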